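\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}
\title{Subsample-and-Count: Converses for the Secure\\ Computation of Almost All Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold independent uniform inputs from an alphabet of size $m$, and Carol must learn a Boolean function of them and nothing more. For one evaluation in the minimal (non-interactive) model, the best previous converse is $3\log m$ bits to first order, against $2\log m$ without security. We prove that almost every function needs $4\log m-O(\log\log m)$ bits. The same amount must cross Carol's links in every {\em interactive} three-party protocol secure against one honest-but-curious party, and the three links must carry $7\log m-O(\log\log m)$ bits in total. These bounds tolerate any fixed error probability $\epsilon$ and leakage probability $\delta$ with $2\epsilon+\delta<1$. The proof {\em subsamples} the transcripts into a short description of the function and then {\em counts} descriptions, so it gives no explicit hard function. For $K=m^{o(1)}$ non-interactive users it gives $(1-o(1))\frac{K(K+2)}{2}\log m$ bits. Finally, interaction combined with block coding removes the penalty. For every Boolean function with distinct rows and columns, we determine the three-party rate region for uniform inputs, with vanishing error and leakage, to within 2 bits per link. The optimal sum rate is $4\log m+O(1)$.
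\end{abstract}

\section{Introduction}
Three parties can compute any function with information theoretic security \cite{BGW,CCD}. How much communication the security costs is far less clear, and converse results are particularly scarce. This work introduces a converse technique that applies to almost all Boolean functions.

The simplest setting is the minimal model of Feige, Kilian, and Naor \cite{FKN}, also known as private simultaneous messages. Alice and Bob have inputs $W_1,W_2\in[m]=\{1,\cdots,m\}$ and a common random variable $Z$. Each sends one codeword to Carol, who should learn only $f(W_1,W_2)$. Without security, $2\log m$ bits suffice. Zhao and Sun \cite{ZS} developed the expand-and-randomize scheme for this model and showed that it meets this baseline for a class of algebraic functions. The functions that meet the baseline were later characterized through permutation groups \cite{HE}. For other functions, Zhao and Sun identified the shortage of converses as an obstacle to understanding optimality, and asked how far the known ones can be improved.

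For a random Boolean function, a converse of $3\log m-O(1)$ was claimed in \cite{FKN}. Applebaum, Holenstein, Mishra, and Shayevitz \cite{AHMS} found a gap in the proof, established $3\log m-O(\log\log m)$, and extended their argument to codes with small error. To our knowledge, the leading term has not been improved since (see \cite{GMPY} for a recent account). Interactive protocols are treated by Data, Prabhakaran, and Prabhakaran \cite{DPP}. For a Boolean function, their bounds give to first order $\log m$ bits on each of Carol's links and $2\log m$ bits between Alice and Bob. On the achievability side, $O(\sqrt m)$ bits suffice \cite{BIKK}, and a recent preprint reports protocols of size quasipolynomial in $\log m$ \cite{Quasi}.

We first describe the technique informally, in an idealized example. Take a code in the minimal model in which each codeword has $D$ possible values. Suppose that, for every input, the codeword pair is spread evenly over those entries of Carol's $D\times D$ decoding table that carry the correct output. As in expand-and-randomize, each value of $Z$ places a copy of the $m\times m$ function table inside the decoding table.

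Now {\em subsample}: keep each row and each column of the decoding table with probability $k/m$. About $(kD/m)^2$ entries survive. About $k$ rows and $k$ columns of each copy survive, so $2k$ pointers into the surviving table reveal $k^2$ values of $f$. The code is secure, so the surviving rows and columns are not tied to particular inputs, and $m^2/k^2$ copies cover a constant fraction of the function table. This fraction has been described with about
\begin{equation}
(kD/m)^2+O\left(m^2\log m/k\right)\ \mbox{bits}.
\end{equation}
Next {\em count}. When $k$ is a large multiple of $\log m$, the second term is a small fraction of $m^2$. Most functions have no short description, so the first term must be of order $m^2$. This forces $D$ to be of order at least $m^2/\log m$, and each codeword is twice as long as the input. The insecure code escapes this argument because the same $k$ inputs survive in every copy. Algebraic functions such as equality escape because they do have short descriptions.

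Our first main result (Theorem \ref{thm:main}) makes this argument rigorous for arbitrary interactive protocols, with error and leakage. To first order, Carol's links need $4\log m$ bits and the three links together need $7\log m$ bits, where \cite{DPP} gives $2\log m$ and $4\log m$. The $4\log m$ bound applies in particular to the minimal model.

Our second result (Theorem \ref{thm:K}) concerns the minimal model with $K$ users. Every two users must together send about $(K+2)\log m$ bits. The previous bound on the total, due to Ball and Randolph \cite{BR} building on \cite{BHILM}, is of order $K^2\log m/\log(K\log m)$ when $K$ grows faster than $\log\log m$. For $K=m^{o(1)}$ we remove the logarithmic loss, and the total becomes superlinear in the input length however slowly $K$ grows. Their bound holds for explicit functions, while ours does not.

Our third result (Theorem \ref{thm:block}) shows that the interactive converse cannot extend to block codes. With long blocks, $4\log m+5$ bits per evaluation suffice for every Boolean function.

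Several earlier ideas enter the proofs. Recovering data from a random fragment of an encoding goes back to Katz and Trevisan \cite{KT}. Counting sparsified protocols has been used for related primitives (see \cite{AN}). Sampling through Poisson processes follows Li and El Gamal \cite{LEG}, and fixing the codewords of the remaining users is the idea of \cite{BHILM}. The new step is to subsample all three links at once, so that a few {\em pairs} of transcripts determine many {\em triples}.

\section{Problem Statement}\label{sec:model}
Let $m\geq2$ and $f:[m]^2\rightarrow\{0,1\}$. Alice holds $W_1$ and Bob holds $W_2$. The inputs are independent and uniform over $[m]$, and $W=(W_1,W_2)$. Logarithms are to base 2. We write $P(\cdot)$ and $P(\cdot|\cdot)$ for the probability mass functions of the variables named by the arguments.

The three parties have independent private randomness, and every two share a private link. A protocol proceeds in rounds. Each message is a function of the sender's input, its randomness, and the earlier messages on its two links. The {\em transcript} of a link lists its messages with their rounds and directions. Denote the Alice--Bob, Alice--Carol, and Bob--Carol transcripts by $X_0$, $X_1$, and $X_2$. The transcript $X_i$ is discrete and takes at most $2^{L_i}$ values, where $L_i=\infty$ is allowed. Carol's output differs from $f(W)$ with probability at most $\epsilon$, averaged over the inputs.

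The minimal model is the special case in which Alice draws $Z$ and sends $X_0=Z$ to Bob, after which $X_1$ and $X_2$ are single codewords sent to Carol. Its cost is $L_1+L_2$.

A weak security requirement makes a converse stronger, so we use the following one.

\begin{definition}[Security]\label{def:sec}
Let $\lambda\geq0$. A protocol is $(\lambda,\delta)$-secure if, with probability at least $1-\delta$, the realized values satisfy
\begin{equation}\label{eq:sec}
P(w_2|w_1,x_0,x_1)\leq\frac{2^\lambda}{m},\qquad
P(w_1|w_2,x_0,x_2)\leq\frac{2^\lambda}{m},\qquad
P(w|x_1,x_2)\leq\frac{2^\lambda}{m^2}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:sec}
The usual notions imply Definition \ref{def:sec}. Suppose the transcripts seen by Alice, Bob, and Carol can be simulated from $W_1$, $W_2$, and $f(W)$, within total variation distances $\delta_1,\delta_2,\delta_3$ (jointly with the inputs). For each view, less than a $2^{-\lambda}$ fraction of the hidden inputs violate (\ref{eq:sec}). Under the simulations, the three violations therefore have probabilities at most $2^{-\lambda}$, $2^{-\lambda}$, and $2^{1-\lambda}$. So the protocol is $(\lambda,\delta_1+\delta_2+\delta_3+2^{2-\lambda})$-secure for every $\lambda$. In the minimal model $\delta_1=\delta_2=0$.

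Suppose instead that the leakages
\begin{equation}\label{eq:leak}
I(X_0,X_1;W_2|W_1),\qquad I(X_0,X_2;W_1|W_2),\qquad I(X_1,X_2;W|f(W))
\end{equation}
are each at most $\ell$. Then $I(X_1,X_2;W)\leq\ell+1$. The negative part of an information density has mean less than 1, so by Markov's inequality the protocol is $(\lambda,3(\ell+2)/\lambda)$-secure for every $\lambda>0$.
\end{remark}

\section{The Main Converse}
\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for a fraction $1-o(1)$ of the functions $f:[m]^2\rightarrow\{0,1\}$, as $m\rightarrow\infty$. Every $(\lambda,\delta)$-secure protocol for $f$ with error $\epsilon$ and $\kappa=1-2\epsilon-\delta>0$ satisfies
\begin{align}
L_1+L_2&\geq4\log m-c\Delta,\label{eq:4}\\
L_0+L_1+L_2&\geq7\log m-c\Delta,\label{eq:7}
\end{align}
where $\Delta=1+\lambda+\log\log m+\log(1/\kappa)$.
\end{theorem}

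By Remark \ref{rem:sec}, we may take $\Delta=O(\log\log m)$ for perfect protocols, and also for fixed errors with $2\epsilon+\delta_1+\delta_2+\delta_3<1$. For fixed $\epsilon<1/2$, the leading terms survive even if each party learns $o(\log m)$ additional bits. The condition $\kappa>0$ cannot be relaxed.

\begin{example}
Let Alice and Bob use $Z$ to send both inputs in the clear with probability $\delta$, and to send nothing otherwise, in which case Carol guesses. This code is $(0,\delta)$-secure and has $2\epsilon+\delta=1$. Its cost is only $2\log(m+1)$.
\end{example}

The counting step is given in Section \ref{sec:count}. The subsampling step is stated and applied in Section \ref{sec:sub}, and proved in Section \ref{sec:proof}. To cover $K$ users later, both steps allow an extra argument $w_0$ from a finite set $\cW_0$. In these three subsections,
\begin{equation}
w=(w_0,w_1,w_2)\in\cW_0\times[m]^2,\qquad M=|\cW_0|\,m^2,\qquad F(w)=(-1)^{f(w)}.
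\end{equation}
For Theorem \ref{thm:main}, $|\cW_0|=1$.

\subsection{Counting}\label{sec:count}
Our short descriptions have the following form.

\begin{definition}[Triangle System]
A triangle system of size $s$ has three vertex classes $V_0,V_1,V_2$ and $s$ labeled edges. An edge between $V_0$ and $V_1$ is labeled by a pair $(w_0,w_1)$, an edge between $V_0$ and $V_2$ by a value $w_2$, and an edge between $V_1$ and $V_2$ by a sign $\pm1$. Parallel edges with different labels are allowed. Each edge has a weight in $\mathbb{R}^5$.

A triangle consists of three edges, one of each kind, with matching endpoints. It is {\em active} if all five coordinates of the sum of its weights are non-negative. The value $T(w)$ of the system is the sum of the signs of the active triangles labeled by $(w_0,w_1)$ and $w_2$.
\end{definition}

Let $\clip_B(u)=\max(-B,\min(u,B))$.

\begin{definition}[Typical Function]
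$F$ is typical if both of the following hold.
\begin{enumerate}
\item For every $w_0$, the $m\times m$ matrix $F(w_0,\cdot,\cdot)$ has spectral norm at most $8\sqrt m$.
\item For every integer $1\leq B\leq M$ and every triangle system of any size $s$,
\begin{equation}\label{eq:typ}
\frac1M\sum_wF(w)\clip_B(T(w))\leq7B\sqrt{\frac{s\log M}{M}}.
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:count}
A uniformly random $F$ is typical with probability at least $1-|\cW_0|e^{-3m}-2M^{-12}$.
\end{lemma}

{\it Proof:} The unit sphere of $\mathbb{R}^m$ has a $1/4$-net with at most $9^m$ points, and the norm of a matrix $A$ is at most twice the maximum of $u^\top Av$ over the net \cite{Vershynin}. For unit vectors $u,v$ and a random sign matrix, Hoeffding's inequality gives $\Pr(u^\top Av>4\sqrt m)\leq e^{-8m}$. As $81^me^{-8m}\leq e^{-3m}$, the first property fails with probability at most $|\cW_0|e^{-3m}$.

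Inequality (\ref{eq:typ}) is trivial if $s=0$ or $s>M$, so let $1\leq s\leq M$. Name the non-isolated vertices of each class by elements of $[s]$. There are at most $(3s^2M)^s$ labeled graphs, and each has at most $s^3$ triangles. Fix a graph and one weight coordinate. The triangles with a non-negative sum are those whose incidence vectors lie in a homogeneous half-space of $\mathbb{R}^s$. These half-spaces have VC dimension at most $s$, so by Sauer's lemma \cite{Sauer} they select at most $(s^3+1)^s\leq(2s^3)^s$ different sets of triangles. Since $M\geq4$, the number of functions $T$ is at most
\begin{equation}
(3s^2M)^s(2s^3)^{5s}=(96Ms^{17})^s\leq M^{22s}.
\end{equation}
For fixed $T$ and $B$, Hoeffding's inequality shows that (\ref{eq:typ}) fails with probability at most $\exp(-\frac{49}{2}s\log M)\leq M^{-35s}$. The union bound gives $M\sum_{s\geq1}M^{-13s}\leq2M^{-12}$.
\hfill\QED

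\subsection{Subsampling}\label{sec:sub}
We use one standard structural property of protocols. A triple of transcripts occurs exactly when each party, shown the earlier messages of its two transcripts, sends in every round what they prescribe. These are conditions on three independent private random variables. Hence
\begin{equation}\label{eq:factor}
P(w_1,w_2,x_0,x_1,x_2)=\phi_1(w_1,x_0,x_1)\,\phi_2(w_2,x_0,x_2)\,\phi_3(x_1,x_2)
\end{equation}
for some non-negative $\phi_1,\phi_2,\phi_3$. For the same reason, Carol's randomness is independent of the inputs given $(X_1,X_2)$. We may thus assume that her estimate of $F(W)$ is a function $g(X_1,X_2)\in\{\pm1\}$. Define
\begin{equation}
q_0=P(x_0|x_1,x_2),\qquad q_1=P(x_1|x_0,x_2),\qquad q_2=P(x_2|x_0,x_1).
\end{equation}

\begin{lemma}\label{lem:core}
Let $F$ be typical. Let $W_1,W_2\in[m]$ and $X_0,X_1,X_2$ be discrete random variables that satisfy (\ref{eq:factor}), and let $W_0\in\cW_0$ be a function of $X_0$. The inputs need not be uniform. Assume that either $|\cW_0|=1$, or $X_1$ and $X_2$ are independent given $X_0$. Let $\sigma=F(W)g(X_1,X_2)$, where $g$ takes values in $\{\pm1\}$.

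Take $\Lambda\geq1$, $0<\eta\leq1$, and $h\geq\max(1,H(X_1),H(X_2))$. Set $J=2\Lambda h(\log M)/\eta$ and assume $m\geq J^{19}$. Let $\cP$ be the event
\begin{equation}\label{eq:P}
P(w_2|x_0,x_1)\leq\Lambda/m,\qquad P(w_1|x_0,x_2)\leq\Lambda/m,\qquad P(w|x_1,x_2)\leq\Lambda/M.
\end{equation}
Then with probability at least $\E\sigma-\Pr(\cP^c)-15\eta$,
\begin{align}
&q_1\leq J^7/m,\qquad q_2\leq J^7/m,\qquad q_0\leq J^{13}/M,\label{eq:cut}\\
&P(x_0,x_1,x_2)\leq J^{48}\,q_0q_1q_2/M.\label{eq:new}
\end{align}
\end{lemma}

The inequalities (\ref{eq:cut}) are pointwise forms of the basic bounds in \cite{DPP}. The new content is (\ref{eq:new}). It says that the three transcripts must be dependent: their joint information exceeds the sum of their individual contributions $\log(1/q_i)$ by about $\log M$, the logarithm of the size of the function table.

Dividing (\ref{eq:new}) by one $q_i$ at a time and using (\ref{eq:cut}), we obtain
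\begin{equation}\label{eq:pairs}
P(x_1,x_2)\leq\frac{J^{62}}{Mm^2},\qquad P(x_0,x_1)\leq\frac{J^{68}}{M^2m},\qquad P(x_0,x_2)\leq\frac{J^{68}}{M^2m}.
\end{equation}

{\it Proof of Theorem \ref{thm:main}:} Here $M=m^2$, and by Lemma \ref{lem:count} we may assume that $F$ is typical. If $L_1$ or $L_2$ exceeds $7\log m$, both claims hold. Otherwise take $h=7\log m$, $\Lambda=2^\lambda$, and $\eta=\kappa/16$. Then $\log J=O(\Delta)$. If $m<J^{19}$, both claims are trivial for a large enough $c$, so assume $m\geq J^{19}$.

By (\ref{eq:factor}), $W_1$ and $W_2$ are independent given $(X_0,X_1)$, and also given $(X_0,X_2)$. So (\ref{eq:P}) is the same event as (\ref{eq:sec}), and $\Pr(\cP^c)\leq\delta$. Also $\E\sigma\geq1-2\epsilon$. By Lemma \ref{lem:core}, (\ref{eq:pairs}) holds with probability at least $\kappa-15\eta=\eta$. Counting the possible values of each pair of transcripts gives
\begin{equation}
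2^{L_1+L_2}\geq\eta m^4/J^{62},\qquad 2^{L_0+L_1}\geq\eta m^5/J^{68},\qquad 2^{L_0+L_2}\geq\eta m^5/J^{68}.
\end{equation}
The first inequality gives (\ref{eq:4}). The square root of the product of all three gives (\ref{eq:7}).
\hfill\QED

\begin{remark}
For perfectly correct and perfectly secure protocols, the bounds also hold for entropies, and hence for prefix-free variable-length codes. Repeat the proof with $H(X_i)$ in place of $L_i$, $\lambda=\log\log m$, and $\eta=1/\log m$. Then (\ref{eq:pairs}) holds with probability $1-O(1/\log m)$. Therefore $H(X_1)+H(X_2)\geq4\log m-O(\log\log m)$ and $\sum_iH(X_i)\geq7\log m-O(\log\log m)$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:core}}\label{sec:proof}
An {\em outcome} is a tuple $o=(w,x_0,x_1,x_2)$ of positive probability. We write $\E[\sigma;\mathcal{A}]$ for $\E[\sigma1_{\mathcal{A}}]$. By (\ref{eq:factor}), $W_1$ is independent of $(W_2,X_2)$ given $(X_0,X_1)$, and $W_2$ is independent of $(W_1,X_1)$ given $(X_0,X_2)$. In particular,
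\begin{equation}\label{eq:Po}
P(o)=P(x_0,x_1,x_2)\,P(w_1|x_0,x_1)\,P(w_2|x_0,x_2).
\end{equation}
Set
\begin{equation}
\theta=J^{-6},\qquad k=J^{12},\qquad C=\Lambda^2/\eta^2,\qquad B=\lceil2C/\eta\rceil.
\end{equation}
Note that $\Lambda\leq J$, $1/\eta\leq J$, and $B\leq3\Lambda^2/\eta^3\leq J^3\leq M$. The proof has five steps.

\medskip\noindent{\bf Step 1: The transcripts must nearly determine the inputs.}
Let $\cS$ be the event that $P(w_1|x_0,x_1)\geq\theta$ and $P(w_2|x_0,x_2)\geq\theta$. We claim that
\begin{equation}\label{eq:step1}
\E[\sigma;\cS^c]\leq2\eta+\Pr(\cS^c\cap\cP^c).
\end{equation}
Fix $(x_0,x_1)$, which also fixes $w_0$. Let $u$ be the vector $P(w_1|x_0,x_1)$ with all entries $\geq\theta$ replaced by zero. Let $v$ be the vector $P(w_2|x_0,x_1)$ with all entries $>\Lambda/m$ replaced by zero. Then $\|u\|_2^2\leq\theta$ and $\|v\|_2^2\leq\Lambda/m$.

Consider the event $\{u(W_1)>0,\ v(W_2)>0\}$, intersected with any event determined by $(W_2,X_2)$. By conditional independence, its contribution to $\E[\sigma|x_0,x_1]$ is at most
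\begin{equation}\label{eq:spec}
\sum_{w_2}v(w_2)\Big|\sum_{w_1}u(w_1)F(w_0,w_1,w_2)\Big|\leq8\sqrt m\,\|u\|_2\|v\|_2\leq8\sqrt{\Lambda\theta}\leq\eta.
\end{equation}
Now split $\cS^c$ into the part where $P(w_1|x_0,x_1)<\theta$ and the remainder. In the first part, the outcomes that satisfy the first condition of (\ref{eq:P}) contribute at most $\eta$, by (\ref{eq:spec}). In the remainder, the outcomes that satisfy the second condition of (\ref{eq:P}) contribute at most $\eta$, by the same argument with $(x_0,x_2)$ fixed. All other outcomes of $\cS^c$ lie in $\cP^c$. This proves (\ref{eq:step1}).

\medskip\noindent{\bf Step 2: Sampling rates.}
Assign to each outcome the positive numbers
\begin{equation}
p_1=kq_1,\qquad p_2=kq_2,\qquad p_0=\frac{MP(o)}{p_1p_2}.
\end{equation}
By (\ref{eq:Po}),
\begin{equation}\label{eq:pp}
p_0p_1=\frac MkP(w_1,x_0,x_1)P(w_2|x_0,x_2),\qquad
p_0p_2=\frac MkP(w_2,x_0,x_2)P(w_1|x_0,x_1).
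\end{equation}
Let $\cD$ be the event
\begin{equation}\label{eq:D}
p_0\geq kq_0\quad\mbox{and}\quad p_0\geq|\cW_0|P(x_0).
\end{equation}
We will compress the part of the protocol that lies in $\cS\cap\cD$. Let $\cR$ be the event that the following ten inequalities hold:
\begin{gather*}
P(w),\ P(w|x_1),\ P(w|x_2)\leq P(w|x_1,x_2)/\eta,\\
P(x_1)\leq q_1/\eta,\qquad P(x_2),\ P(x_2|x_1)\leq q_2/\eta,\\
P(w_1|x_0)\leq P(w_1|x_0,x_2)/\eta,\qquad P(w_2|w_1,x_0)\leq P(w_2|w_1,x_0,x_1)/\eta,\\
q_1,\ q_2\geq2^{-h/\eta}.
\end{gather*}
Each fails with probability at most $\eta$, by Markov's inequality. For the first eight, use $\E[P(U|V)/P(U|V,V')]\leq1$, which holds for all discrete $U,V,V'$. For the last two, use $\E\log(1/q_i)\leq H(X_i)\leq h$.

Call an outcome {\em good} if it lies in $\cG=\cS\cap\cD\cap\cP\cap\cR\cap\{\sigma=1\}$. We claim that for every good outcome and every $I\subseteq\{0,1,2\}$,
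\begin{equation}\label{eq:cover}
MP(w,x_I)\leq C\prod_{i\in I}p_i,\qquad\mbox{where }x_I=(x_i)_{i\in I}.
\end{equation}
The cases are as follows.
\begin{itemize}
\item $I=\emptyset$: $MP(w)\leq\Lambda/\eta\leq C$.
\item $I=\{i\}$ with $i\in\{1,2\}$: $MP(w|x_i)P(x_i)\leq\Lambda q_i/\eta^2\leq Cp_i$.
\item $I=\{1,2\}$: $MP(w|x_1,x_2)P(x_1)P(x_2|x_1)\leq\Lambda q_1q_2/\eta^2\leq Cp_1p_2$.
\item $I=\{0\}$: $MP(x_0)P(w_1|x_0)P(w_2|w_1,x_0)\leq C|\cW_0|P(x_0)\leq Cp_0$. Here we used $P(w_2|w_1,x_0,x_1)=P(w_2|x_0,x_1)$.
\item $I=\{0,1\}$: by (\ref{eq:pp}), the ratio $MP(w,x_0,x_1)/(p_0p_1)$ equals $kP(w_2|x_0,x_1)/P(w_2|x_0,x_2)$. This is at most $k\Lambda/(\theta m)\leq J^{19}/m\leq1$. The case $I=\{0,2\}$ is symmetric.
\item $I=\{0,1,2\}$: $MP(o)=p_0p_1p_2$.
\end{itemize}

\medskip\noindent{\bf Step 3: A small random triangle system.}
For each $i\in\{0,1,2\}$ and each value $x_i$, draw an independent Poisson process of rate 1 on $(0,\infty)$. Its points, tagged with $x_i$, are vertices of $V_i$. An {\em instance} of an outcome $o$ is a triple of points $(t_0,t_1,t_2)$, with $t_i$ from the process of $x_i$, such that $t_i\leq p_i(o)$ for all $i$. The expected number of instances of $o$ is $p_0p_1p_2=MP(o)$.

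For each instance of each good outcome, insert the edge $t_0t_1$ with label $(w_0,w_1)$, the edge $t_0t_2$ with label $w_2$, and the edge $t_1t_2$ with sign $g(x_1,x_2)$. Edges with the same endpoints and label are inserted only once. The three edges of a triangle may come from different outcomes. Nevertheless, the tags and labels of any triangle form a tuple for which all three factors in (\ref{eq:factor}) are positive and both conditions of $\cS$ hold. So every triangle has an outcome, and that outcome lies in $\cS$.

We choose the weights so that {\em a triangle is active exactly when its outcome lies in $\cD$ and its vertices are an instance of that outcome}. To see that this is possible, call a function of the outcome {\em factored} if it is a product of positive functions of $(w_1,x_0,x_1)$, of $(w_2,x_0,x_2)$, and of $(x_1,x_2)$. By (\ref{eq:factor}), $P(o)$ and $P(x_0,x_1,x_2)$ are factored. So are $P(x_0)$ and the probability of any two transcripts. Products and ratios of factored functions are factored, so all $q_i$ and $p_i$ are factored. Take logarithms of the three conditions $t_i\leq p_i$ and the two conditions (\ref{eq:D}). Each becomes the condition that a sum of three terms, one for each edge, is non-negative. These terms are the five weight coordinates.

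Next we bound the size $s$. Fix $(w_1,x_0,x_1)$. The expected number of edges with these tags and this label is the area of the union of the rectangles $[0,p_0]\times[0,p_1]$, over the good outcomes that extend $(w_1,x_0,x_1)$. By (\ref{eq:pp}), each rectangle has area at most $A=MP(w_1,x_0,x_1)/k$. By $\cR$, each has $k2^{-h/\eta}\leq p_1\leq k$. So the union has area at most
\begin{equation}
\int_0^k\frac{A\,dt}{\max(t,k2^{-h/\eta})}\leq A\Big(1+\frac h\eta\Big)\leq\frac{2Ah}{\eta}.
\end{equation}
Summing over $(w_1,x_0,x_1)$ gives at most $2Mh/(\eta k)$ edges between $V_0$ and $V_1$ in expectation. The same bound holds between $V_0$ and $V_2$. It also holds between $V_1$ and $V_2$, because on $\cD$
\begin{equation}
p_1p_2=\frac{MP(o)}{p_0}\leq\frac{MP(x_0,x_1,x_2)}{kq_0}=\frac{MP(x_1,x_2)}{k}.
\end{equation}
Thus $\E s\leq6Mh/(\eta k)$, and $s$ is finite almost surely. By (\ref{eq:typ}) and Jensen's inequality,
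\begin{equation}\label{eq:upper}
\E\Big[\frac1M\sum_wF(w)\clip_B(T(w))\Big]\leq7B\sqrt{\frac{6h\log M}{\eta k}}\leq\eta.
\end{equation}
The last step uses $B\leq3\Lambda^2/\eta^3$ and $k\geq2^{12}\Lambda^4h(\log M)/\eta^9$.

\medskip\noindent{\bf Step 4: The system retains Carol's advantage on $\cS\cap\cD$.}
Let $G(w)$ be the total number of instances of good outcomes with input $w$. Let $G^-(w)$ be the corresponding number for outcomes in $\cS\cap\cD\cap\{\sigma=-1\}$. The instances counted by $G(w)$ give distinct active triangles with sign $F(w)$. Every active triangle with label $w$ and the opposite sign is counted by $G^-(w)$. Hence $F(w)T(w)\geq G(w)-G^-(w)$. Since $\clip_B$ is odd, non-decreasing, and 1-Lipschitz,
\begin{equation}\label{eq:clip}
F(w)\clip_B(T(w))\geq\min(G(w),B)-G^-(w)\geq G(w)-\frac{G(w)^2}{4B}-G^-(w).
\end{equation}

For one Poisson process, the product of the numbers of points below $p$ and below $p'$ has mean $pp'+\min(p,p')\leq pp'(1+1/p)$. For two different processes the mean is $pp'$. Summing over good outcomes $o,o'$ with input $w$,
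\begin{align}
\E G(w)^2&\leq\sum_{o,o'}MP(o)\,MP(o')\prod_{i=0}^2\Big(1+\frac{1\{x_i'=x_i\}}{p_i(o)}\Big)\notag\\
&\leq\sum_oMP(o)\sum_{I\subseteq\{0,1,2\}}\frac{MP(w,x_I)}{\prod_{i\in I}p_i(o)}
\overset{(\ref{eq:cover})}{\leq}8C\,\E G(w).
\end{align}
We have $8C/(4B)\leq\eta$. Averaging (\ref{eq:clip}) over $w$ therefore shows that the left side of (\ref{eq:upper}) is at least
\begin{equation}
(1-\eta)\Pr(\cG)-\Pr(\cS\cap\cD\cap\{\sigma=-1\})\geq\E[\sigma;\cS\cap\cD]-\Pr(\cS\cap\cD\cap\cP^c)-11\eta,
\end{equation}
where we used $\Pr(\cR^c)\leq10\eta$. Comparing with (\ref{eq:upper}),
\begin{equation}\label{eq:step4}
\E[\sigma;\cS\cap\cD]\leq12\eta+\Pr(\cS\cap\cD\cap\cP^c).
\end{equation}

\medskip\noindent{\bf Step 5: Conclusion.}
Add (\ref{eq:step1}), (\ref{eq:step4}), and $\E[\sigma;\cS\cap\cD^c]\leq\Pr(\cS\cap\cD^c)$. This gives
\begin{equation}\label{eq:mass}
\Pr(\cP\cap\cS\cap\cD^c)\geq\E\sigma-\Pr(\cP^c)-14\eta.
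\end{equation}
On $\cP\cap\cS$ we have
\begin{align*}
q_1\theta&\leq q_1P(w_1|x_0,x_1)=P(w_1,x_1|x_0,x_2)\leq\Lambda/m,\\
q_0\theta^2&\leq P(w,x_0|x_1,x_2)\leq\Lambda/M,
\end{align*}
and symmetrically $q_2\theta\leq\Lambda/m$. This proves (\ref{eq:cut}).

We claim that $p_0<kq_0$ on $\cS\cap\cD^c$, outside an event of probability at most $\eta$. Suppose first that $|\cW_0|=1$. As in Step 2, $P(x_0)\leq q_0/\eta\leq kq_0$ except with probability $\eta$. Then the failure of either condition in (\ref{eq:D}) implies $p_0<kq_0$. Suppose next that $X_1$ and $X_2$ are independent given $X_0$. Then $P(x_0,x_1,x_2)=P(x_0)q_1q_2$, so on $\cS$
\begin{equation}
p_0\geq MP(x_0)\theta^2/k^2\geq|\cW_0|P(x_0),
\end{equation}
because $m\geq k/\theta$. Only the first condition in (\ref{eq:D}) can fail, and the claim follows.

Finally, on $\cS$ the inequality $p_0<kq_0$ gives
\begin{equation}
M\theta^2P(x_0,x_1,x_2)\leq MP(o)=p_0p_1p_2<k^3q_0q_1q_2.
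\end{equation}
This is (\ref{eq:new}), since $k^3/\theta^2=J^{48}$. Together with (\ref{eq:mass}), it proves the lemma.
\hfill\QED

\section{Generalization}
We now examine two directions beyond a single evaluation with two input holders. More users increase the cost of security, while long blocks can reduce it.

\subsection{More users}
In the minimal model with $K\geq2$ users, the inputs $W=(W_1,\cdots,W_K)$ are uniform over $[m]^K$. User $i$ sends Carol a codeword $X_i$ of $L_i$ bits, which is a function of $W_i$ and a discrete common random variable $Z$ independent of $W$. Private randomness can be included in $Z$. The code is $(\lambda,\delta)$-secure if $P(w|x_1,\cdots,x_K)\leq2^\lambda/m^K$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:K}
There is an absolute constant $c$ such that the following holds for a fraction $1-o(1)$ of the functions $f:[m]^K\rightarrow\{0,1\}$, as $m\rightarrow\infty$, uniformly in $K$. In the minimal model, every $(\lambda,\delta)$-secure code with error $\epsilon$ and $\kappa=1-2\epsilon-\delta>0$ satisfies
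\begin{align}
L_i+L_j&\geq(K+2)(\log m-c\Delta_K)\quad\mbox{for all }i\neq j,\label{eq:pair}\\
\sum_{i=1}^KL_i&\geq\frac{K(K+2)}{2}(\log m-c\Delta_K),\label{eq:Ksum}
\end{align}
where $\Delta_K=1+\lambda+\log(K\log m)+\log(1/\kappa)$.
\end{theorem}

For fixed $\lambda,\kappa$ and $K=m^{o(1)}$, security thus multiplies the cost $K\log m$ by at least $(1-o(1))(K+2)/2$.

\medskip
{\it Proof:} If $K\log m>m$, the claims are trivial for $c\geq1$. Otherwise, for each pair of users, let $W_0$ collect the other $K-2$ inputs. Then $M=m^K$ and $|\cW_0|\leq2^m$. By Lemma \ref{lem:count} and a union bound over fewer than $m^2$ pairs, almost every $f$ is typical for all pairs at once.

Consider users 1 and 2. We may assume $L_1,L_2\leq h=(K+2)\log m$. Take $\Lambda=2^\lambda$ and $\eta=\kappa/16$. Then $\log J=O(\Delta_K)$, so we may also assume $m\geq J^{19}$.

Put $X_0=(Z,W_0)$ and $Y=(X_3,\cdots,X_K)$, so that $Y$ is a function of $X_0$. Condition on $Y=y$. The variables $W_1$, $W_2$, and $X_0$ remain independent, and $W_1,W_2$ remain uniform. Hence (\ref{eq:factor}) holds with $\phi_3=1$, the codewords $X_1,X_2$ are independent given $X_0$, and the first two conditions of (\ref{eq:P}) always hold. The third condition is the security condition of the code.

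Apply Lemma \ref{lem:core} for each $y$ and average over $y$. By (\ref{eq:pairs}), with probability at least $\eta$,
\begin{equation}
P(x_1,x_2|y)\leq J^{62}/m^{K+2}.
\end{equation}
Therefore $2^{L_1+L_2}\geq\eta m^{K+2}/J^{62}$, which proves (\ref{eq:pair}). Averaging (\ref{eq:pair}) over all pairs gives (\ref{eq:Ksum}).
\hfill\QED

\subsection{Block codes}
Return to the interactive three-party model, with $m$ and $f$ fixed. Let $W$ now consist of $N$ independent uniform input pairs, with $f$ applied to each pair. Following \cite{DPP}, call $(R_0,R_1,R_2)$ achievable if there are protocols with $L_i\leq NR_i+o(N)$ whose block error probability and leakages (\ref{eq:leak}) all tend to zero as $N\rightarrow\infty$.

\begin{theorem}\label{thm:block}
For every $f:[m]^2\rightarrow\{0,1\}$, interactive block codes achieve, with zero error,
\begin{equation}
(R_0,R_1,R_2)=(2\log m+1,\ \log m+2,\ \log m+2).
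\end{equation}
If the rows of $f$ are distinct and its columns are distinct, then every achievable triple has $R_0\geq2\log m-1$ and $R_1,R_2\geq\log m$.
\end{theorem}

So for almost every function, one evaluation costs at least $(7-o(1))\log m$ bits, while each of many evaluations costs $4\log m+O(1)$ bits. The converse part is of the type proved in \cite{DPP} and is included for completeness. The scheme combines two familiar devices: a secret permutation of the positions (see e.g. \cite{WIR}), and dummy records that hide a histogram (see e.g. \cite{MG}).

\medskip
{\it Proof:} {\it Achievability.} Let $D=\lceil N^{2/3}\rceil$. For each length $N'$, fix a list of $Nm^{2N'}$ permutations of $[N']$, to be chosen below. The protocol is as follows.
\begin{enumerate}
\item For each $u\in[m]^2$, Alice draws $d_u$ uniformly from $\{0,\cdots,D-1\}$. Let $N'=N+\sum_ud_u$. She also draws a uniform index into the list for $N'$, which selects a permutation $\pi$, and a uniform pad $r\in\{0,1\}^N$. She sends all of these to Bob.
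\item Let $W'$ be $W$ followed by $d_u$ copies of each pair $u$, in a fixed order. Alice and Bob send Carol their respective components of $V=\pi(W')$.
\item Carol applies $f$ to each pair of $V$ and obtains $a\in\{0,1\}^{N'}$. She draws a uniform $b\in\{0,1\}^{N'}$, and sends $b$ to Alice and $a\oplus b$ to Bob.
\item Alice and Bob each undo $\pi$, delete the dummy positions, add $r$, and return the result. The two replies sum to $f(W)$.
\end{enumerate}
Since $N'=N+o(N)$, the rates are as claimed. Alice and Bob each receive only variables that are jointly independent of the inputs, so their leakages are zero.

Let $Q$ be the histogram of $W'$, which is also the histogram of $V$. The two replies are uniform subject to their sum, and $b$ is fresh. So Carol's leakage is
\begin{equation}
I(V;W|f(W))\leq I(V;W)\leq I(Q;W)+I(V;W'|Q).
\end{equation}
For the first term, $I(Q;W)\leq\sum_u(H(Q_u)-\log D)$. The number of occurrences of $u$ in $W$ is within $N^{0.6}$ of its mean, except with probability $2\exp(-2N^{0.2})$. So $H(Q_u)\leq\log(D+2N^{0.6}+1)+o(1)$, and $I(Q;W)\rightarrow0$.

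For the second term, draw the lists uniformly and independently. Fix a value of $W'$, and let $S\leq m^{2N'}$ be the number of its rearrangements. The conditional law $\mu$ of $V$ is the empirical law of $Nm^{2N'}$ independent uniform rearrangements. Its divergence from the uniform law is at most $\log(S\sum_v\mu(v)^2)$, whose mean is at most $\log(1+1/N)$ by Jensen's inequality. Hence some choice of lists has $I(V;W'|Q)\leq\log(1+1/N)\rightarrow0$.

{\it Converse.} Let $U=(X_0,X_1)$. Given $U$, the sequence $W_1$ is independent of $(W_2,X_2)$. By Fano's inequality and the chain rule,
\begin{equation}\label{eq:fano}
o(N)=H(f(W)|W_2,X_2,U)\geq\sum_{j=1}^NH\big(f(W_{1,j},W_{2,j})\,\big|\,W_{2,j},W_{1,<j},U\big).
\end{equation}
We have $I(U;W_2)\leq I(U;W_2|W_1)\rightarrow0$. By Pinsker's inequality, for each $j$ the value $u$ of $U$ gives every value of $W_{2,j}$ probability at least $1/(2m)$, except with probability $o(1)$, uniformly in $j$. For such a $u$, the $j$-th term of (\ref{eq:fano}) conditioned on $U=u$ is at least
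\begin{equation}
\frac1{2m}\sum_{v\in[m]}H\big(f(W_{1,j},v)\,\big|\,W_{1,<j},U=u\big)\geq\frac1{2m}H(W_{1,j}|W_{1,<j},U=u),
\end{equation}
because the rows are distinct. Hence $H(W_1|X_0,X_1)=o(N)$, and symmetrically $H(W_2|X_0,X_2)=o(N)$. Security against Bob and against Carol now gives
\begin{align}
L_1&\geq I(W_1;X_1|W_2,X_0,X_2)\geq N\log m-o(N),\\
L_0&\geq I(W;X_0|X_1,X_2,f(W))\geq N(2\log m-1)-o(N).
\end{align}
The bound on $L_2$ is symmetric.
\hfill\QED

\section{Discussion}
Expand-and-randomize codes \cite{ZS} obtain security by placing many overlapping copies of a function inside one decoding table. We have shown that such overlap, when it occurs in a small table, compresses the function, whichever algebraic structure produces it and even when the parties interact. For almost every Boolean function, this forces the transcripts to be dependent by about $\log M$ bits, where $M$ is the size of the function table.

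Three limitations should be stated. First, we do not know whether Theorems \ref{thm:main} and \ref{thm:K} are tight. A table of $M$ bits yields a gain of at most about $\log M$ in our argument, so a superlinear converse for two users needs a further idea. For interactive protocols, strong converses are tied to open problems on private information retrieval \cite{IK}.

Second, the hard functions are not explicit. An explicit function that is typical in the sense of Section \ref{sec:count} would satisfy Theorem \ref{thm:main} at once.

Third, we have not determined the effect of block coding in the minimal model. The scheme of Theorem \ref{thm:block} relies on Carol's messages to Alice and Bob. It remains open whether non-interactive block codes can go below $4\log m$ bits per evaluation, to first order, for a typical function.

\end{document}
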